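# Lattice Locking and Optimal Learning Rates in Large Perceptrons with Structural Data Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the choice of learning rate can improve the on-line perceptron rule when the inputs are strongly biased. We take Gaussian inputs, a noiseless teacher and a positive initial overlap, and measure rates relative to the length of the student vector. The bias strength $\kappa$ (essentially the squared mean of an input component divided by its variance) is large, and the dimension $N$ is sufficiently large given $\kappa$. We write the expected number of mistakes on $T$ examples as $\Gamma N\log T$ and let $T\to\infty$. Among non-increasing schedules fixed in advance, the best $\Gamma$ is of order $\kappa/\log\kappa$. An explicit schedule, also fixed in advance, which repeatedly lowers the rate for a short time and then restores it, has $\Gamma\le16/\pi+O(\kappa^{-1/2})$. No schedule improves on this by more than $O(\kappa^{-1/2})$, even if it uses the teacher and all past examples. Strong bias therefore costs exactly a factor of four relative to the classical unbiased value $4/\pi$, whereas monotone annealing loses an unbounded factor.

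## 1 Introduction

The performance of Rosenblatt's perceptron rule [1] depends strongly on its learning rate. Consider unbiased isotropic inputs in $N$ dimensions, with time $t$ measured in units of $N$ examples. A constant rate gives a generalisation error $E_g\sim t^{-1/3}$. Barkai, Seung and Sompolinsky [2] found that annealing improves the exponent to one, the best result being $E_g\simeq4/\pi t$. This is close to the value $0.88/t$ which Kinouchi and Caticha [3] obtained by optimising the rule itself. A review is given in [4].

Much less is known when each input component has a non-zero mean. Sollich and Barber [5] examined such a bias in linear networks. For the perceptron rule the closest earlier work is that of Rae, Heimel and Coolen [6], who took binary inputs with mean $a$ and a constant rate. They found that the overlap between the student and the bias vector hops on a lattice, whose spacing stays finite as $N\to\infty$. The lattice itself performs a slow random walk, an effect for which they credit Sollich. Both observations are essential to what follows.

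By replacing the fluctuating student threshold with that of the teacher, they obtained a $t^{-1/3}$ law with a bias-dependent pre-factor. They left the study of optimal learning rates open. If one optimises the rate in their approximate equations one finds

$$E_g\simeq\frac{4(1+\kappa)}{\pi t},\qquad \kappa=\frac{a^2}{1-a^2}.\tag{1}$$

(This extrapolation is not made in [6].) It suggests that the perceptron rule must pay in proportion to the bias strength.

Here we solve the optimisation problem for strong bias, without that approximation, for Gaussian inputs in a large fixed dimension. The answer depends on whether the rate is ever allowed to rise. Non-increasing schedules fixed in advance can improve on (1) by a factor of order $\log\kappa$, and no more. A schedule with brief interruptions removes the growth with $\kappa$ altogether. Its coefficient tends to $16/\pi$, and we prove that this is optimal.

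The mechanism can be described informally. If one lattice site coincides with the teacher's threshold, the student spends nearly all its time there, however coarse the lattice may be. Each informative mistake throws it to a neighbouring site, and a second mistake brings it back. This doubles both the number of mistakes and the noise in the weights, which accounts for the factor four. The random walk destroys the coincidence, and monotone annealing cannot maintain it. A short period at a much lower rate, however, brings the student to the correct threshold. When the rate is restored, the coarse lattice is anchored at that point.

Non-monotone rates are familiar in practice [7]. They provably accelerate deterministic gradient methods [8], notably when the Hessian has a spectral gap [9, 10]. Those results concern the contraction achieved over a whole cycle. In our setting every intermediate mistake is counted, and the lower bound covers all deterministic monotone schedules of a stochastic algorithm. The error floor caused by a lattice of iterates, and its relation to cooling, has also been discussed for sign descent [11]. We know of no earlier optimal-rate result for the perceptron rule with a structural bias.

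## 2 Definitions

The inputs $\xi_1,\xi_2,\ldots\in\mathbb R^N$ are independent Gaussian vectors with mean $A$ and identity covariance. The teacher is a unit vector $B$. With $\Phi$ the standard normal distribution function, we put

$$\beta=A\cdot B,\qquad \varphi=\Phi'(\beta),\qquad \mu=A-\beta B,\qquad K=1+|\mu|^2,\qquad \kappa=K/N.$$

Inputs with the mean and covariance used in [6] take this form after division by $\sqrt{1-a^2}$, and then $\kappa\to a^2/(1-a^2)$ as $N\to\infty$.

The student starts from any fixed $J_1$ which has $J_1\cdot B>0$ and is not parallel to $B$. It evolves according to

$$J_{m+1}=J_m+\frac{\eta_m}{N}\,|J_m|\,Y_m\xi_m,\qquad Y_m=\tfrac12[\operatorname{sgn}(B\cdot\xi_m)-\operatorname{sgn}(J_m\cdot\xi_m)].\tag{2}$$

The factor $|J_m|$ is equivalent to normalising the student after each step.

A schedule $\eta_m\ge0$ is called *adaptive* if $\eta_m$ may depend on $A$, $B$ and $\xi_1,\ldots,\xi_{m-1}$. This class includes every schedule for the unnormalised rule of [6]. A schedule is called *deterministic* if it is a sequence of numbers fixed in advance, which may still depend on $A$, $B$ and $J_1$.

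Let $M_T=\sum_{m\le T}|Y_m|$ be the number of mistakes, and $E_g(m)=\mathbb E|Y_m|$ the mean generalisation error. We define

$$\Gamma_-=\liminf_{T\to\infty}\frac{\mathbb EM_T}{N\log T},\qquad \Gamma_+=\limsup_{T\to\infty}\frac{\mathbb EM_T}{N\log T}.$$

A learning curve $E_g\simeq\Gamma/t$, with $t=m/N$, has $\Gamma_\pm=\Gamma$.

**Theorem.** *There are absolute constants $c,C,\kappa_0>0$ and a locally bounded function $N_0$ such that the following statements hold for the process (2), for any $\beta$, whenever $\kappa\ge\kappa_0$ and $N\ge N_0(\kappa)$.*

1. *Every adaptive schedule has $\Gamma_-\ge16/\pi-C\kappa^{-1/2}$.*
2. *Every deterministic non-increasing schedule has $\Gamma_-\ge c\kappa/\log\kappa$.*
3. *The schedule $\eta_m=4N/\varphi m$ has $\Gamma_+\le C\kappa/\log\kappa$.*
4. *The deterministic schedule of section 7, which depends only on $N$, $\kappa$ and $\varphi$, has*
$$\Gamma_+\le\limsup_{m\to\infty}\frac mN E_g(m)\le\frac{16}{\pi}+C\kappa^{-1/2}.$$

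The four parts are proved in sections 4–7, with supporting estimates in the appendices. Throughout, $\kappa$ and $N$ are as large as the theorem requires.

The letters $c,C$ denote positive absolute constants. Primed constants, and the symbols $O$ and $o$ in the proofs, may depend on $N$, $A$, $B$, $J_1$ and the schedule. We write $o_N(1)$ for a term which vanishes as $N\to\infty$, uniformly in everything else when $\kappa$ is bounded.

## 3 From Microscopic Updates to Drift Laws

We write $\xi=yB+\zeta$ and $\zeta=\mu+v$. Here $y\sim\mathcal N(\beta,1)$, and $v$ is an independent standard Gaussian vector in $B^\perp$. Since $J\cdot B$ never decreases, we may describe the student by

$$e=\frac{J}{J\cdot B}-B\in B^\perp.$$

The quantity $d=e\cdot\mu$ is the error in the threshold. We denote by $w$ the part of $e$ orthogonal to $\mu$, and put $r=|w|$.

The field $h=e\cdot\zeta$ has law $\mathcal N(d,|e|^2)$. A mistake occurs when $y$ lies between $0$ and $-h$. In that case the next state is

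$$e'=\frac{e-\tilde\varepsilon\operatorname{sgn}(h)\,\zeta}{1+\tilde\varepsilon|y|},\qquad \varepsilon=\frac\eta N,\qquad \tilde\varepsilon=\varepsilon\sqrt{1+|e|^2},\tag{3}$$

and otherwise $e'=e$. Given $\zeta$, a mistake has probability $P(h)=|\Phi(\beta+h)-\Phi(\beta)|$, which satisfies

$$\big|P(h)-\varphi|h|\big|\le h^2,\qquad c'\min(1,|h|)\le P(h)\le\min(1,|h|).\tag{4}$$

At fixed $e$ we put $p=\mathbb EP(h)$ and $H=\mathbb E|h|$. With $c_0=\sqrt{2/\pi}$ we then have

$$\max(|d|,c_0|e|)\le H\le(1+|\mu|^{-1})|d|+c_0r,\tag{5}$$

$$p=\varphi H\,[1+O(|e|)],\qquad p\ge c'\min(1,|e|).\tag{6}$$

To leading order in $e$ and $\varepsilon$, a mistake takes $e$ to $e^+=e-\varepsilon\operatorname{sgn}(h)\zeta$, and the law of $\zeta$ is weighted by $|h|/H$. We denote averages over this weighted law by $\mathbb E_*$, and define

$$\mathcal LF(e)=\varphi H\,\mathbb E_*[F(e^+)-F(e)].$$

The lattice of [6] has spacing $D=\kappa\eta=K\varepsilon$. We put $x=d/D$ and $q=\operatorname{dist}(x,\mathbb Z)$, so that $q$ measures the misalignment of the lattice. Then

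$$x^+=x-\operatorname{sgn}(h)(1+n),\qquad n=\frac{\mu\cdot v-1}{K}.\tag{7}$$

The small term $n$ generates the random walk. In appendix A we derive the drift laws

$$\mathcal Lr\ge-\varphi\varepsilon r,\qquad \mathcal Lr^2\le\varphi\varepsilon(-2r^2+\eta H),\tag{8}$$

$$\mathcal Ld^2\le2\varphi D(-d^2+DH),\tag{9}$$

$$\mathcal L|d|\le\varphi D(-|d|+2Dq+c_0r+CK^{-1/2}H),\tag{10}$$

$$\mathcal Lq^2\le3\varphi H/K.\tag{11}$$

We also need, for $\kappa^{-2}\le\nu\le1$, the even function $\psi_\nu$ of period one which is defined by $\psi_\nu(0)=0$ and

$$\psi_\nu'(u)=(1-2u)\log(1+u/\nu),\qquad 0\le u\le\tfrac12.$$

For some $\gamma=\gamma(e)\in[\frac14,\frac32]$ it satisfies

$$\mathcal L\psi_\nu(x)=\varphi\varepsilon\,\frac HD\left\{\gamma\left[\frac{1-2q}{q+\nu}-2\log\Big(1+\frac q\nu\Big)\right]+o_N(1)\right\}.\tag{12}$$

To apply these laws to the exact process (3), we call $F(e)=f(e/\varepsilon)$ *admissible* if

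$$|f(u)-f(u')|\le C'|u-u'|(1+|u|+|u'|).$$

All the observables above are admissible when measured in units of $D$. Appendix B shows that, if $\mathbb E|e|^k=O(\varepsilon^k)$ for every $k$, then

$$\mathbb E[F(e')-F(e)]=\mathbb E\,\mathcal LF+O(\varepsilon^2),\qquad \mathbb Ep=\varphi\,\mathbb EH+O(\varepsilon^2).\tag{13}$$

It also verifies this moment condition for deterministic schedules in two situations.

**(M1)** The condition holds on any interval on which $\sum\varepsilon_m$ is bounded and $\varepsilon_m\le1$ varies by a bounded factor, provided that $|e|\le C'\varepsilon$ at the start.

**(M2)** The condition holds as $m\to\infty$ if $c'\le m\varepsilon_m\le C'$ and, for all $l<m$,
$$\sum_{j=l}^{m-1}\varphi\varepsilon_j\ge\tfrac32\log(m/l)-O(1).$$

## 4 Arbitrary Schedules: The Cost of Returning

A step which displaces the threshold will have to be undone later. We charge for this in advance by measuring progress in the norm

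$$\|e\|_\lambda=r+\lambda|d|/K,\qquad 0<\lambda\le1.$$

The progress made by one mistake is

$$\rho_\lambda(e,\varepsilon)=N\left(\mathbb E_*\frac{\|e\|_\lambda}{\|e^+\|_\lambda}-1\right).$$

Let $b=\sqrt{\pi/8}$. In appendix C we prove that, for all $e\ne0$ and all $\eta=N\varepsilon\ge0$,

$$\rho_b\le\frac\pi{16}+C\kappa^{-1/2},\tag{14}$$

$$\rho_b\le-c\kappa^2\quad\text{if }\eta\ge\kappa\|e\|_b,\tag{15}$$

$$\rho_{1/\kappa}\le\eta/H+\kappa^{-2}.\tag{16}$$

We also show there that $W=1/\|e\|_\lambda$ obeys, in the exact process,

$$\mathbb E[W'\mid e,\text{ mistake}]\le\Big(1+\frac{\rho_\lambda(e,\tilde\varepsilon)}N\Big)W+C',\tag{17}$$

with $C'$ independent of $e$ and $\varepsilon$.

Now take any adaptive schedule. Choose $\lambda=b$, and let $Ns$ equal the right-hand side of (14). Since $(1+s)\exp(-s)\le1$, equation (17) gives

$$\mathbb E[W_{m+1}\exp(-sM_m)]\le\mathbb E[W_m\exp(-sM_{m-1})]+C'\,\mathbb E[|Y_m|\exp(-sM_{m-1})].$$

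Summed over $m$, the last term is at most $C'\sum_{k\ge0}\exp(-sk)$. The left-hand side is therefore bounded in $m$.

By (6) we have $1/p\le C'(1+W)$. The Jensen and Cauchy–Schwarz inequalities then yield

$$\exp(-s\,\mathbb EM_{m-1})\le\big(\mathbb E\exp(-sM_{m-1}/2)\big)^2\le\mathbb Ep_m\cdot\mathbb E\frac{\exp(-sM_{m-1})}{p_m}\le C'\,\mathbb Ep_m.\tag{18}$$

Because $\mathbb Ep_m=\mathbb EM_m-\mathbb EM_{m-1}$, the quantity $\exp(s\,\mathbb EM_m)$ increases by at least $s/C'$ at each step. Hence $\mathbb EM_T\ge s^{-1}\log T-O(1)$, so that $\Gamma_-\ge1/Ns$. This proves part 1.

## 5 Monotone Schedules: Loss of Alignment

Let the schedule be deterministic and non-increasing, and write $\ell=\log\kappa$. Suppose that along some sequence $T\to\infty$ we have

$$\mathbb EM_T\le c_1\frac K\ell\log T,\tag{19}$$

where $c_1\le1$ is a small absolute constant. We shall obtain a contradiction.

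We call $\sum_{m\in I}\varphi\varepsilon_m$ the *mass* of a set $I$ of steps, and denote by $\Lambda_T$ the mass of $\{1,\ldots,T\}$.

**The total mass is large.** We repeat the argument of section 4 with $\lambda=1/\kappa$ and $s=1/(\kappa^2N)$. By (4) and (6), $p\tilde\varepsilon/H\le\varepsilon(\varphi+C'|e|)$. Since $|e|W$ is bounded, (16) and (17) give

$$\mathbb E[W'\exp(-s|Y|)\mid e]\le(1+\varphi\varepsilon)W+C'(\varepsilon+p).$$

Now $\sum_m\varphi\varepsilon_m\exp(-\Lambda_m)\le1$, so $\mathbb E[W_{m+1}\exp(-\Lambda_m-sM_m)]$ is bounded. As in (18), we find

$$\mathbb EM_T\ge c'T\exp(-\Lambda_T-s\,\mathbb EM_T).$$

Together with (19) this implies, for large $T$ in our sequence,

$$\Lambda_T\ge\tfrac12\log T.\tag{20}$$

In particular, every $\eta_m$ is positive.

**The student is rarely trapped.** A student which is exceptionally close to the teacher makes too few mistakes to move the lattice. To control this we define

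$$V_m=\eta_m/\|e_m\|_b,\qquad \mathcal T_m=\{V_m\ge\kappa\}.$$

We multiply (17) by $\eta_m\ge\eta_{m+1}$. On $\mathcal T_m$ we use (15), and elsewhere we use $\rho_b\le1$ and $V_m<\kappa$. Summation gives

$$c\kappa^2\sum_{m\le T}\varepsilon_m\,\mathbb E\Big[\frac{p_m}{\|e_m\|_b};\mathcal T_m\Big]\le V_1+\frac\kappa N\,\mathbb EM_T+C'\sum_{m\le T}\eta_m\,\mathbb Ep_m.\tag{21}$$

It follows that $\eta_m\to0$. Indeed, $e_m$ is bounded on $\mathcal T_m$, so that $p_m\ge c'\|e_m\|_b$ there. If $\eta_m$ had a positive limit, (21) would give $\sum_{m\le T}\mathbb P(\mathcal T_m)=O(\log T)$. We would also have $p_m\ge c'$ outside $\mathcal T_m$, contradicting (19).

By (5), $\|e\|_b\le3H$. Hence, for large $m$, (6) gives $p_m\ge\varphi\|e_m\|_b/6$ on $\mathcal T_m$. Equations (19) and (21) now imply

$$\sum_{m\le T}\varphi\varepsilon_m\,\mathbb P(\mathcal T_m)\le\Big(\frac C\ell+o(1)\Big)\log T.\tag{22}$$

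Outside $\mathcal T_m$ we have $H/D\ge\kappa^{-2}/3$. Since always $H/D\ge|x|\ge q$, we obtain

$$\frac{H/D}{q+\kappa^{-2}}\ge\frac14\qquad\text{outside }\mathcal T_m.\tag{23}$$

**A single window.** Let $\delta$ and $\alpha_0$ be small absolute constants, chosen below in that order, and put $\alpha=\alpha_0/\ell$. We may assume that $1/\kappa\le\alpha$.

A *window* $I$ consists of three consecutive intervals $I_1,I_2,I_3$, each of mass between $\delta$ and $2\delta$. It is *regular* if $\log\eta$ falls by at most $100\delta$ within it. We claim that every sufficiently late regular window satisfies

$$\sum_{m\in I}\mathbb Ep_m\ge\alpha\delta K\qquad\text{or}\qquad\sum_{m\in I_2}\varphi\varepsilon_m\,\mathbb P(\mathcal T_m)\ge\frac\delta2.\tag{24}$$

Suppose that the first inequality fails. There are then steps $m_0\in I_1$ and $m_1\in I_3$ at which $\mathbb Ep\le\alpha\varphi D$. Let $\mathcal G$ be the event that $H\le D$ at step $m_0$, and write $\mathbb E_{\mathcal G}[\,\cdot\,]=\mathbb E[\,\cdot\,;\mathcal G]$.

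For small $D$, (6) gives $p\ge\frac12\varphi\min(H,D)$ for every $e$. Therefore

$$\mathbb P(\mathcal G)\ge1-2\alpha,\qquad \mathbb E_{\mathcal G}[H/D]\le2\alpha\quad\text{at step }m_0.$$

By (M1), equation (13) applies to $\mathbb E_{\mathcal G}$ on $[m_0,m_1]$. Its accumulated errors are $O(\sum\varepsilon_m^2)$. These vanish for late windows, and we omit them. In particular, $\mathbb E_{\mathcal G}[H/D]\le\alpha$ at step $m_1$.

Let $H^*$, $X^*$, $Q^*$ and $R^*$ be the maxima over $[m_0,m_1]$ of the $\mathbb E_{\mathcal G}$-averages of $H/D$, $|x|$, $q$ and $r/D$ respectively. We take $\delta$ so small that $D$ varies by at most a factor two.

By (8), the mean of $r$ can decrease by at most a bounded factor during the window. Its value at $m_1$ thus gives $R^*\le C\alpha$. By (10), each step replaces the mean of $|d|$ by at most a convex combination of itself and the mean of the source terms. Hence

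$$X^*\le C(\alpha+Q^*+K^{-1/2}H^*).$$

Since $H^*\le2X^*+R^*$, we conclude that

$$H^*\le C(\alpha+Q^*).\tag{25}$$

Now take $\psi=\psi_\nu$ with $\nu=\kappa^{-2}$. Its definition gives

$$|\psi'|\le2\ell,\qquad \ell\Big(\frac q2-\frac1\kappa\Big)\le\psi(x)\le2\ell q.\tag{26}$$

The square bracket in (12) is at least $(q+\nu)^{-1}-C\ell$. The change of spacing from $D_m$ to $D_{m+1}$ alters $\psi$ by at most $2\ell|x_{m+1}|(1-D_{m+1}/D_m)$, and the factors $1-D_{m+1}/D_m$ sum to at most $100\delta$. These factors are deterministic, so they can be taken outside the averages.

Using (12), (23) and (26), we find for every $j\in[m_0,m_1]$ that

$$2\ell\alpha\ge\mathbb E_{\mathcal G}\psi(x_{m_1})\ge\mathbb E_{\mathcal G}\psi(x_j)+\frac1{16}\sum_{m=j}^{m_1-1}\varphi\varepsilon_m\,\mathbb P(\mathcal G\setminus\mathcal T_m)-C\ell\delta H^*.\tag{27}$$

We use this inequality twice. First we discard the sum and apply (26), obtaining $Q^*\le C(\alpha+\delta H^*)$. For a sufficiently small absolute $\delta$, (25) then gives $H^*\le C\alpha$.

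Second, we insert this bound into (27) with $j=m_0$, and obtain

$$\sum_{m\in I_2}\varphi\varepsilon_m\,\mathbb P(\mathcal G\setminus\mathcal T_m)\le C\ell\alpha=C\alpha_0.$$

The second sum in (24) is thus at least $\delta(1-2\alpha)-C\alpha_0$. This exceeds $\delta/2$ when $\alpha_0$ is small enough, which proves the claim.

**Counting the windows.** The steps $m\le T$ with $\varepsilon_m<T^{-2}$ have total mass at most $1/T$. By (20), the remaining steps contain at least $(\log T)/(12\delta)-O(1)$ disjoint late windows.

Over these steps $\log\eta$ falls by at most $2\log T+O(1)$. Hence at most $(\log T)/(50\delta)+O(1)$ of the windows are irregular. By (22), when $\kappa$ is large, at most $(\log T)/(40\delta)$ of them satisfy the second inequality in (24).

At least $(\log T)/(40\delta)$ windows must therefore satisfy the first, so that

$$\mathbb EM_T\ge\frac{\alpha_0}{40}\,\frac K\ell\,\log T.$$

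This contradicts (19) when $c_1<\alpha_0/40$, and proves part 2.

## 6 Power-Law Annealing: The Logarithmic Gain

The logarithm in part 2 cannot be removed. Informally, the lattice moves only when mistakes occur, so it lingers where it is well aligned. To prove this we take $\varphi\varepsilon_m=4/m$, to which (M2) applies.

Put $\hat H=H/D$ and $\hat r=r/D$, and define

$$\langle F\rangle=\lim\frac1{\log T}\sum_{m\le T}\frac{\mathbb EF_m}m.$$

The limit is taken along a sequence which realises $\Gamma_+$ and on which the finitely many averages below converge. By (13), $\Gamma_+=4\kappa\langle\hat H\rangle$.

Let $F=f(e/\varepsilon)$ be admissible. Suppose that $F^\bullet=f^\bullet(e/\varepsilon)$ has polynomial growth and that, for $0\le z\le1$,

$$f(u)-f((1-z)u)\le zf^\bullet(u)+C'z^2(1+|u|^2).$$

With $z=1/(m+1)$, this bounds the effect on $F$ of passing from $\varepsilon_m$ to $\varepsilon_{m+1}$. Since $\mathbb EF_m$ is bounded, summation of (13) gives

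$$\Big\langle\frac{\mathcal LF}{\varphi\varepsilon}\Big\rangle+\frac14\langle F^\bullet\rangle\ge0.\tag{28}$$

We first choose $F=\hat r^2$ and $F=x^2$, each with $F^\bullet=2F$. Equations (8) and (9) give $\langle\hat r^2\rangle\le\langle\hat H\rangle/\kappa$ and $\langle x^2\rangle\le2\langle\hat H\rangle$. Since $\hat H\le2|x|+\hat r$, we have $\langle\hat H^2\rangle\le C\langle\hat H\rangle$, and hence

$$\langle\hat H^2\rangle\le C,\qquad\langle\hat r\rangle\le C\kappa^{-1/2}.\tag{29}$$

Next we put $\nu=\kappa^{-1/2}$ and choose $F=|x|/(q+\nu)$. The function $1/(q+\nu)$ is periodic in $x$, with Lipschitz constant $\kappa$. We may therefore take $F^\bullet=\kappa(\hat H+\hat H^2)$, and (7) and (10) give

$$\frac{\mathcal LF}{\varphi\varepsilon K}\le\frac{-|x|+2q+\hat r}{q+\nu}+C\kappa K^{-1/2}(\hat H+\hat H^2).$$

Dividing (28) by $K$ and using (29), we find $\langle F\rangle\le C$. Consequently

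$$\Big\langle\frac{\hat H}{q+\nu}\Big\rangle\le2\langle F\rangle+\frac{\langle\hat r\rangle}\nu\le C.\tag{30}$$

Finally we choose $F=\psi_\nu(x)$, with $F^\bullet=\hat H\log(1+q/\nu)$. Equations (12), (28) and (30) give

$$\Big(\frac12-\frac14\Big)\big\langle\hat H\log(1+q/\nu)\big\rangle\le\frac32\Big\langle\frac{\hat H}{q+\nu}\Big\rangle+o_N(1)\le C.$$

For every $q$ we have

$$\frac1{q+\nu}+\log\Big(1+\frac q\nu\Big)\ge\log\frac1\nu=\tfrac12\log\kappa.$$

It follows that $\langle\hat H\rangle\le C/\log\kappa$, which proves part 3.

## 7 Interrupted Annealing: Locking the Lattice

We assume $N\ge\kappa^5$ and put $\tau=\kappa^3/2N$. Time is divided into blocks $[m_k,m_{k+1})$, where

$$m_1=1,\qquad m_{k+1}=m_k+\lceil\tau m_k\rceil.$$

In block $k$ we put $\bar\eta=2N/(\varphi m_k)$ and use the rate

$$\eta_m=\begin{cases}\bar\eta/\kappa^2&\text{for the first }\lfloor(m_{k+1}-m_k)/\kappa\rfloor\text{ steps (the cold phase)},\\ \bar\eta&\text{for the remaining steps (the warm phase)}.\end{cases}\tag{31}$$

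Thus $D=\bar\eta/\kappa$ in the cold phase and $D=\kappa\bar\eta$ in the warm phase. As $k\to\infty$ the blocks have the following properties.

- The sum of $\varphi\bar\eta$ over a block tends to $\kappa^3$.
- The sum of $\varphi D$ over a cold phase tends to $\kappa$.
- The mass $\sum\varphi\varepsilon_m$ of a block tends to a value between $2\tau(1-1/\kappa)$ and $2\tau$.
- The ratio of successive values of $\bar\eta$ tends to $1+\tau$.

In particular (M2) applies. The quantities

$$\bar H=\limsup_{m\to\infty}\frac{\mathbb EH}{\bar\eta},\qquad \bar r^2=\limsup_{m\to\infty}\frac{\mathbb Er^2}{\bar\eta^2},$$

and the other upper limits below, are therefore finite. The errors in (13) sum to $o(1)$ over a block, so they do not affect these limits.

**The transverse error.** Let $U_r$ be the upper limit of $\mathbb Er^2/\bar\eta^2$ at the starts of blocks. By (8),

$$U_r\le(1+\tau)^2\big[\exp\big(-4\tau(1-1/\kappa)\big)U_r+2\tau\bar H\big],\qquad \bar r^2\le U_r+2\tau\bar H.$$

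Since $\tau\le\kappa^{-2}$, this gives

$$\bar r^2\le(1+C/\kappa)\bar H.\tag{32}$$

**The cold phase aligns the lattice.** By (9), $\mathbb Ed^2$ relaxes at rate $2\varphi D$ towards a value not exceeding $D\,\mathbb EH$. Let $U_d$ be the upper limit of $\mathbb Ed^2/\bar\eta^2$ at the ends of cold phases. Following one warm phase and the next cold phase, we find

$$U_d\le\exp(-2\kappa)(1+\tau)^2\max(U_d,\kappa\bar H)+\bar H/\kappa.$$

Hence $U_d\le2\bar H/\kappa$.

**The warm phase preserves the alignment.** At the start of the warm phase we use $Dq\le|d|$. By (11), the increase of $\mathbb E(Dq)^2/\bar\eta^2$ during the phase is asymptotically at most

$$3\kappa^5\bar H/K=3\kappa^4\bar H/N\le3\bar H/\kappa.$$

In the cold phase we simply have $Dq\le\bar\eta/\kappa$. Over all steps, therefore,

$$\limsup_{m\to\infty}\frac{\mathbb E[Dq]}{\bar\eta}\le\sqrt{5\bar H/\kappa}+1/\kappa.\tag{33}$$

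**The generalisation error.** By (10) and (33), $\mathbb E|d|/\bar\eta$ relaxes at rate $\varphi D$ towards a value which is asymptotically at most

$$\Theta=c_0\bar r+C\kappa^{-1/2}(1+\bar H).$$

Its upper limit $U$ at the starts of blocks satisfies $U\le(1+\tau)[\exp(-\kappa)U+\Theta]$. Its upper limit over all steps is therefore at most $\max(U,\Theta)\le(1+C/\kappa)\Theta$.

Inserting this and (32) into (5), we obtain the closed inequality

$$\bar H\le2c_0\sqrt{\bar H}+C\kappa^{-1/2}(1+\bar H).$$

It follows that

$$\bar H\le4c_0^2+C\kappa^{-1/2}=\frac8\pi+C\kappa^{-1/2}.$$

Finally, (13) gives $E_g(m)=\varphi\,\mathbb EH+O(m^{-2})$, and so

$$\limsup_{m\to\infty}\frac mNE_g(m)\le2(1+\tau)\bar H\le\frac{16}\pi+C\kappa^{-1/2}.$$

This proves part 4.

## 8 Discussion

We have found the best asymptotic mistake rate which the choice of learning rate can give the perceptron rule, in the limit of strong bias. With $T\to\infty$ taken first, then $N\to\infty$ and then $\kappa\to\infty$, the optimal coefficient is $16/\pi$. A schedule fixed in advance attains it, so in this limit it is of no help to observe the student or to know the teacher's direction. The best deterministic monotone schedule is worse by a factor of order $\kappa/\log\kappa$.

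The schedule (31) is close to a $1/t$ law on all but a fraction $1/\kappa$ of the steps. The gain comes from the position of the lattice, which is lost when the student's threshold is replaced by its average. The approximation behind (1) is thus unsuitable for optimising the rate at strong bias, although it agreed well with the constant-rate simulations of [6].

Our proofs concern Gaussian inputs and long times at fixed $N$. They do not cover binary inputs, or the opposite order of limits used in [6]. The criterion is the total number of mistakes, and we have not optimised the error at a single prescribed time. Part 2 assumes that the rate, measured relative to $|J|$, is deterministic as well as monotone. It remains to find the best adaptive monotone schedule, the constant multiplying $\kappa/\log\kappa$, and the optimal coefficient at finite $\kappa$.

## Appendix A: Averages over a Mistake

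Let $f_h$ be the density of $h$, and let $u\in B^\perp$ be a unit vector. Gaussian integration by parts gives

$$\mathbb E_*(u\cdot v)^2=1+2(u\cdot e)^2f_h(0)/H.$$

Since $H=2|e|^2f_h(0)+d\,\mathbb E\operatorname{sgn}(h)\ge2|e|^2f_h(0)$, we have

$$1\le\mathbb E_*(u\cdot v)^2\le1+(u\cdot e)^2/|e|^2.\tag{34}$$

By (5), $\mathbb Eh^2\le3H^2$. The Cauchy–Schwarz inequality therefore bounds each moment $\mathbb E_*|u\cdot v|^k$ by a constant $C_k$. Moreover $\mathbb E[hn]=(d-d)/K=0$. For large $K$ we conclude that

$$\mathbb E_*[\operatorname{sgn}(h)n]=0,\qquad\tfrac12\le K\,\mathbb E_*n^2\le3,\qquad\mathbb E_*|n|^k\le C_kK^{-k/2}.\tag{35}$$

Let $v_\perp$ be the part of $v$ orthogonal to $\mu$. Then $w^+=w-\varepsilon\operatorname{sgn}(h)v_\perp$ and $\mathbb E[hv_\perp]=w$, so that $\mathcal Lw=-\varphi\varepsilon w$. Convexity of the norm gives the first inequality in (8). The second follows on expanding the square, because (34) gives $\mathbb E_*|v_\perp|^2\le N$.

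In the same way, (9) follows from (7), using $\mathbb E[h(1+n)]=d$ and $\mathbb E_*(1+n)^2\le2$.

For (10) we may assume $d\ge0$. Omitting $n$ from (7) changes $\mathcal L|d|$ by at most $C\varphi DHK^{-1/2}$. Let $h_\pm$ be the positive and negative parts of $h$, so that $\mathbb Eh_+=d+\mathbb Eh_-$. What remains is $\varphi D$ times

$$(|x-1|-x)\,\mathbb Eh_++\mathbb Eh_-=-d+2d(1-x)_++2(1-x)_+\,\mathbb Eh_-.$$

Now $x(1-x)_+\le q$, and $2\,\mathbb Eh_-\le c_0|e|\le c_0r+H/|\mu|$. This gives (10).

A function of period one is unaffected by the unit jump in (7). It sees only the displacement $-\operatorname{sgn}(h)n$, which has mean zero by (35). If $k$ is an integer nearest to $x$, then

$$(q^+)^2\le(x-k-\operatorname{sgn}(h)n)^2,$$

and (11) follows.

Finally, $\psi_\nu''$ equals the square bracket in (12), and is Lipschitz with a constant depending only on $\nu$. Taylor's formula and (35) give (12), with $\gamma=\frac12K\,\mathbb E_*n^2$, since $H/K=\varepsilon H/D$.

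## Appendix B: Error Terms and Moments

On a mistake we have $|y|\le|e||\zeta|$, and (3) gives

$$|e'-e^+|\le(\tilde\varepsilon-\varepsilon)|\zeta|+\tilde\varepsilon|y|(|e|+\tilde\varepsilon|\zeta|).$$

For $\varepsilon\le1$ this is at most $\varepsilon^3$ times a polynomial in $|e|/\varepsilon$ and $|\zeta|$. For admissible $F$, replacing $F(e')$ by $F(e^+)$ thus costs $\varepsilon^2$ times such a polynomial. By (4), replacing $P(h)$ by $\varphi|h|$ costs $h^2|F(e^+)-F(e)|$, which has a bound of the same form. Averaging proves the first statement in (13). The second follows directly from (4).

We turn to the moments. On a mistake $|e'|\le|e-\tilde\varepsilon\operatorname{sgn}(h)\zeta|$, so for a deterministic schedule all moments are finite at each step. For even $k$ we use

$$|e+u|^k\le|e|^k+k|e|^{k-2}e\cdot u+C_k(|e|^{k-2}|u|^2+|u|^k),$$

together with $\mathbb E[P(h)|\zeta|^j]\le C'\min(1,|e|)$. For $\varepsilon\le1$ the remainder contributes at most

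$$C'(\varepsilon^2|e|^{k-1}+\varepsilon^k|e|+\varepsilon^2|e|^k).$$

Young's inequality then gives, for any $\delta>0$,

$$\mathbb E[|e'|^k\mid e]\le(1+\delta\varepsilon+C'\varepsilon^2)|e|^k-k\tilde\varepsilon|e|^{k-2}\,\mathbb E[|h|P(h)]+C'\varepsilon^{k+1},\tag{36}$$

where $C'$ depends also on $k$ and $\delta$. Dropping the negative term and iterating proves (M1).

For (M2) we note that (4) implies

$$\tilde\varepsilon\,\mathbb E[|h|P(h)]\ge\varepsilon\max\big(c'|e|^2,\ \varphi|e|^2-C'|e|^3\big).$$

The first of these bounds, inserted in (36), gives $\mathbb E|e_m|^k=O(m^{-c''k})$ for every even $k$, with $c''>0$ independent of $k$.

We then use the second bound. Choose an even $k'>k$ with $c''k'\ge k$. The extra term $C'k|e|^{k+1}$ is at most $\delta|e|^k$ plus a constant times $|e|^{k'}$. For large $m$ we therefore have

$$\mathbb E|e_{m+1}|^k\le[1-(k\varphi-3\delta)\varepsilon_m]\,\mathbb E|e_m|^k+O(m^{-k-1}).$$

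For small $\delta$, the product of the square brackets from step $l$ to step $m$ is $O((l/m)^{5k/4})$. Hence $\mathbb E|e_m|^k=O(m^{-k})$, as required.

## Appendix C: Analysis of the Progress in One Mistake

The quantity $\rho_\lambda$ is unchanged when $e$ and $\varepsilon$ are scaled together. We may thus assume $\|e\|=1$, where the subscript $\lambda$ is omitted.

Let $\hat w=w/r$. If $r=0$, let $\hat w$ be any unit vector orthogonal to $B$ and $\mu$. Put

$$g=\operatorname{sgn}(h)\,\hat w\cdot v,\qquad G=|g|+|1+n|,$$

and let $\chi$ be the length of the part of $v$ orthogonal to $\mu$ and $\hat w$. Under $\mathbb E_*$, the variable $\chi^2$ is chi-squared with $N-3$ degrees of freedom and is independent of $(g,n)$. By appendix A, $G$ has bounded moments and $\mathbb E_*g=r/H$.

We have

$$(r^+)^2=(r-\varepsilon g)^2+\varepsilon^2\chi^2,\qquad 1\le|r-\varepsilon g|+\varepsilon G+\lambda|d^+|/K.\tag{37}$$

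By the Cauchy–Schwarz inequality, $|r-\varepsilon g|+\varepsilon G\le r^+\sqrt{1+G^2/\chi^2}$. For every $\varepsilon\ge0$, therefore,

$$Z:=N\Big(\frac1{\|e^+\|}-1\Big)\le\frac{NG^2}{2\chi^2}.\tag{38}$$

The second moment of the right-hand side is bounded by an absolute constant, and $\rho_\lambda=\mathbb E_*Z$.

**Steps with $\eta\ge\kappa$.** The event $\{G\le\kappa/100,\ \chi^2\ge N/2\}$ has weighted probability at least $\frac12$. On this event, at $\eta=\kappa$ and for large $N$, we have $|r-\varepsilon g|\le2$ and

$$r^+-|r-\varepsilon g|\ge\sqrt{4+\frac{\kappa^2}{2N}}-2\ge\frac{\kappa^2}{9N}.$$

Equation (37) then gives $\|e^+\|\ge1+\kappa^2/(10N)$.

Since $\|e^+\|$ is convex in $\eta$ and equals one at $\eta=0$, this bound persists for all $\eta\ge\kappa$. Thus $Z\le-\kappa^2/11$ on the event. Using (38) elsewhere, we obtain $\rho_\lambda\le-\kappa^2/22+C$. This proves (15), and also (14) and (16) in this range of $\eta$.

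**Steps with $\eta\le\kappa$.** From (37) and (7) we have

$$r-r^+\le\varepsilon g-\frac{\varepsilon^2\chi^2}{2+2\varepsilon|g|+\varepsilon\chi},\qquad |d^+|\ge\big||d|-D\big|-D|n|.$$

Define

$$Z_0=\eta g-\tfrac12\eta^2+\lambda\min\big(\eta,\ 2|d|/\kappa-\eta\big).$$

As $N\to\infty$, we have $\chi^2/N\to1$ and $n\to0$ in probability. Hence $N(1-\|e^+\|)$ is at most $Z_0$ plus a term which tends to zero in probability, uniformly in $e$ and $\eta\le\kappa$. Because $Z_0$ has bounded moments, the same is true of $Z$.

By (38), $(Z-Z_0)_+$ is uniformly integrable. Taking averages, we find

$$\rho_\lambda\le\frac{\eta r}H-\frac{\eta^2}2+\lambda\min\big(\eta,\ 2|d|/\kappa-\eta\big)+o_N(1).\tag{39}$$

For $\lambda=1/\kappa$ this gives (16), since $r\le1$ and $\lambda\eta-\eta^2/2\le\lambda^2/2$.

For $\lambda=b$ there are two cases.

- If $|d|\le\sqrt\kappa$, we use $r/H\le1/c_0=2b$ and the second entry of the minimum. This gives $\rho_b\le b\eta-\eta^2/2+2b\kappa^{-1/2}+o_N(1)$.
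- If $|d|>\sqrt\kappa$, we use $r/H\le\kappa^{-1/2}$ and the first entry. This gives $\rho_b\le(b+\kappa^{-1/2})\eta-\eta^2/2+o_N(1)$.

In both cases the maximum over $\eta$ is at most $b^2/2+C\kappa^{-1/2}$. As $b^2/2=\pi/16$, this proves (14).

**The exact process.** We now drop the normalisation of $e$, and evaluate $e^+$ with $\tilde\varepsilon$ in place of $\varepsilon$. Since $\|e^+\|\ge\tilde\varepsilon\chi$, the state almost surely never reaches $e=0$. On a mistake, (3) gives

$$\frac1{\|e'\|}=\frac{1+\tilde\varepsilon|y|}{\|e^+\|}\le\frac1{\|e^+\|}+\frac{|y|}\chi.\tag{40}$$

By (38), the first term on the right is at most $W(1+G^2/2\chi^2)$. The factor multiplying $W$ has a bounded second moment under the unweighted law as well.

If $|e|\ge1$, then $W\le C'$ and $p\ge c'$. Both terms in (40) therefore have bounded conditional means.

If $|e|<1$, the conditional density of $\zeta$ relative to its original law is $P(h)/p$. By (4)–(6), this differs from $|h|/H$ by $O(|e|)$ in $L^2$. The first term in (40) thus has conditional mean at most

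$$\Big(1+\frac{\rho_\lambda(e,\tilde\varepsilon)}N\Big)W+O(|e|W),$$

and $|e|W$ is bounded. The second term has a bounded conditional mean because $|y|\le|h|$. None of these bounds depends on $\varepsilon$, and (17) follows.
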